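\documentclass{scrartcl}

\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\N{{\mathbb{N}}}
\def\proba{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\K{\mathbf{K}}
\def\service{\mathbf{S}}
\def\T{\mathbf{T}}
\def\V{\mathbf{V}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}

\begin{document}

\title{Squares and Queues: the geometric tail of the $GI/D/1$ queue under Cram\'er's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete-time queue that serves one packet per slot and receives i.i.d.\ batches with generating function $A$ and mean $\lambda<1$.
If $A(\beta)=\beta$ and $A'(\beta)<\infty$ for some $\beta>1$, the stationary probability that it holds at least $R$ packets is asymptotic to $(1-\lambda)\beta^{1-R}/(A'(\beta)-1)$.
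Bouillard, Comte, de Panafieu and Mathieu derived this classical estimate by the kernel method, under a stronger assumption.
We prove it by summing the balance equation twice: once as it stands, which gives the constant, and once for the squares, which gives convergence.
The proof uses no complex or Fourier analysis and no renewal theorem.
We then deduce their formulas for random service, for two priority classes and for two queues in tandem.
Each tail estimate needs the analogous root to exist, with a finite derivative. In the last two models this can fail even for bounded batches.
\end{abstract}

\section{Introduction}
\label{sec:intro}

To size a buffer, one needs the probability that the backlog reaches a high level $R$.
For light-tailed traffic an exponential upper bound is easy to obtain~\cite{Ki70}.
The harder part is to show that the ratio of the true probability to this bound has a limit, and to find that limit.
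For the discrete-time $GI/D/1$ queue, this is the main theorem (Theorem~1) of Bouillard, Comte, de Panafieu and Mathieu~\cite{BCPM18}.

Several proofs are available.
The one in~\cite{BCPM18} computes a generating function in space and time by the kernel method, and then performs one singularity analysis in each variable.
The shortest earlier proof known to us is the dominant-pole method~\cite{BK93,VM96}.
It starts from the existence of a stationary law and derives the Pollaczek--Khinchine formula. It then locates the complex zeros of the denominator, continues the function beyond its circle of convergence, subtracts the pole and applies Cauchy's estimate.
A third proof regards the theorem as a case of the Cram\'er--Lundberg estimate~\cite[Ch.~XI--XII]{Fe71}, and leaves the convergence to the renewal theorem~\cite{EFP49}.
That theorem is in turn usually proved by Fourier analysis, by extracting subsequences or by coupling. See~\cite{Ko24} for a recent proof, and~\cite{Sh25} for an elementary one when the jumps are bounded.

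In this article, these tools are replaced by the expansion of a square.
After rescaling, each term of the tail sequence but one is an average of other terms.
The variances of these averages telescope, so their sum is finite, and the increments of the sequence tend to zero.
The same telescoping, without the squares, then gives the limit.
The argument includes the existence of the stationary regime, and its most advanced tool is dominated convergence for series.
Like the renewal proof, it applies even when the generating function has no pole to subtract.
Unlike the dominant-pole method, it gives no rate of convergence.

Our contribution is the proof, and its ingredients have precedents.
Lemma~\ref{lem:stat} combines the monotonicity argument of Lindley~\cite{Li52} with the induction of Kingman~\cite{Ki70}.
The rescaling is Cram\'er's exponential change of measure.
Combining a conserved sum with vanishing increments is standard in renewal theory; see~\cite[Lemma~3.1]{Ko24}, where the increments are controlled by Fourier integrals.
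The closest precedents for the sum of squares are the proofs of the Choquet--Deny theorem by squared increments, as in~\cite{Ra04}, and the quadratic case of the relative entropy method for population models~\cite{MMP04}.
We have not seen it applied to the tail of a queue.

The assumptions are set out in \S\ref{sec:gf}, and the whole proof of the main theorem is in \S\ref{sec:single}.
The other four theorems of~\cite{BCPM18} are deduced in \S\ref{sec:ext}, with the same numbering.
Two examples are given in \S\ref{sec:examples}. The second shows that Theorems~4 and~5 of~\cite{BCPM18} need a hypothesis that is taken there to be automatic.

\section{Generating functions}
\label{sec:gf}

The generating function of a random variable $\A$ in $\N=\{0,1,\dots\}$ is $A(u)=\sum_k a_ku^k$, where $a_k=\proba(\A=k)$.
We evaluate $A$ and its termwise derivative only at real $u\ge0$, allowing the value $+\infty$.
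Let $\lambda=A'(1)<1$, so that $a_0\geq 1-\lambda>0$.
\emph{Cram\'er's condition} is
\begin{equation}
\label{eq:C}
A(\beta)=\beta \quad\text{and}\quad A'(\beta)<\infty \qquad\text{for some }\beta>1. \tag{C}
\end{equation}
Such an $A$ is not affine, hence is strictly convex. So $\beta$ is unique and $A'(\beta)>1$.

The standing assumption of~\cite{BCPM18} is the growth condition
\begin{equation}
\label{eq:G}
A(u)\to+\infty \quad\text{as $u$ increases to the radius of convergence $\rho$ of $A$.} \tag{G}
\end{equation}
It implies~\eqref{eq:C} unless $A$ is affine.
Indeed, $A(u)/u$ has value $1$ and negative slope at $u=1$ and tends to $+\infty$ at $\rho$, so it returns to $1$ at some $\beta\in(1,\rho)$.
If $A$ is affine, the queue below never holds two packets and there is no tail to estimate.

\section{The single-server queue}
\label{sec:single}

\subsection{Queueing model}

Let $(\A_t)_{t\ge1}$ be independent copies of $\A$, and assume $\lambda<1$ and~\eqref{eq:C}.
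With $x_+=\max(x,0)$, the backlog evolves by
\begin{equation}
\label{eq:dyn}
\X_0=0,\qquad \X_{t+1}=(\X_t-1)_++\A_{t+1}.
\end{equation}

\begin{lemma}
\label{lem:stat}
$\X_t$ converges in law to a variable $\X$ with $\proba(\X=0)=1-\lambda$.
The variable $\Z=(\X-1)_+$ satisfies $\proba(\Z\ge n)\le\beta^{-n}$ for all $n\in\mathbb Z$, and $\X$ has the law of the independent sum $\Z+\A$.
\end{lemma}

\begin{proof}
Let $q_t(n)=\proba((\X_t-1)_+\ge n)$. Then $q_t(n)=1$ for $n\le0$, while for $n\ge1$,
$$q_0(n)=0,\qquad q_{t+1}(n)=\sum_k a_k\,q_t(n+1-k).$$
Since $\sum_ka_k\beta^{k-1}=1$, induction on $t$ gives $q_t(n)\le q_{t+1}(n)\le\beta^{-n}$.
So $(\X_t-1)_+$ has a limit law obeying this bound, and by Eq.~\eqref{eq:dyn}, $\X_t$ converges in law to the stated sum.
Finally $\E[\Z]<\infty$, so $\proba(\X>0)=\E[\X]-\E[\Z]=\lambda$.
\end{proof}

\subsection{Balance equation}

The events $\{\Z\ge n\}$ and $\{\X\ge n+1\}$ coincide for every integer $n\neq0$. For $n=0$ they differ by $\{\X=0\}$.
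Hence
$$\proba(\Z\ge n)=\sum_ka_k\,\proba(\Z\ge n+1-k)+(1-\lambda)1_{\{n=0\}}.$$
Put $r_n=\beta^n\proba(\Z\ge n)$. Then $0\le r_n\le1$ for all $n$, and $r_n=\beta^n$ for $n\le0$.
Let $\K$ have the law $\proba(\K=k)=a_k\beta^{k-1}$, whose mean is $A'(\beta)$.
Multiplying by $\beta^n$ gives
\begin{equation}
\label{eq:bal}
r_n=\E[r_{n+1-\K}]+(1-\lambda)1_{\{n=0\}},\qquad n\in\mathbb Z.
\end{equation}

\subsection{Two telescoping sums}

\begin{lemma}
\label{lem:limit}
As $n\to+\infty$, $r_n$ tends to $(1-\lambda)/(A'(\beta)-1)$.
\end{lemma}

\begin{proof}
Fix $N\ge1$. If $g$ is a non-negative sequence with $\sum_{n\le N}g_n<\infty$, then
\begin{equation}
\label{eq:tele}
\sum_{n<N}\big(g_n-\E[g_{n+1-\K}]\big)=\E\bigg[\sum_{0\le j<\K}g_{N-j}\bigg]-g_N,
\end{equation}
because the sum telescopes for each value of $\K$.
Taking $g_n=r_n$ and using Eq.~\eqref{eq:bal}, we get
\begin{equation}
\label{eq:first}
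1-\lambda=(A'(\beta)-1)\,r_N+\E\bigg[\sum_{0\le j<\K}(r_{N-j}-r_N)\bigg].
\end{equation}
It remains to show that the last term tends to $0$.

Expanding the square and using Eq.~\eqref{eq:bal} and $r_0=1$, we have
$$\E\big[(r_{n+1-\K}-r_n)^2\big]=\E[r_{n+1-\K}^2]-r_n^2+2(1-\lambda)1_{\{n=0\}}.$$
Sum over $n<N$. On the left, keep only the event $\{\K=0\}$; on the right, apply Eq.~\eqref{eq:tele} to $g_n=r_n^2$. This gives
$$\frac{a_0}{\beta}\sum_{n<N}(r_{n+1}-r_n)^2\le r_N^2+2(1-\lambda)\le3.$$
As $N$ is arbitrary, $r_{n+1}-r_n\to0$, and so $r_{N-j}-r_N\to0$ for each fixed $j$.
The sum inside the expectation in Eq.~\eqref{eq:first} is at most $\K$ in absolute value, so the expectation tends to $0$ by dominated convergence.
\end{proof}

\subsection{Asymptotic performance}

For $R\ge2$ we have $\proba(\X\ge R)=\proba(\Z\ge R-1)=\beta^{1-R}r_{R-1}$. This proves the main theorem.

\begin{theorem}
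\label{th:main}
If $\lambda<1$ and~\eqref{eq:C} holds, the stationary backlog satisfies
$$\proba(\X\ge R)\underset{R\to\infty}{\sim}(1-\lambda)\frac{\beta}{A'(\beta)-1}\,\beta^{-R}.$$
\end{theorem}

The Pollaczek--Khinchine formula was not needed, but it follows from Lemma~\ref{lem:stat} in the usual way.
For $0<u<1$ we have $\E[u^\X]=A(u)\E[u^\Z]$ and $u\E[u^\Z]=\E[u^\X]+(1-\lambda)(u-1)$, whence
\begin{equation}
\label{eq:PK}
\E[u^\Z]=(1-\lambda)\frac{u-1}{u-A(u)},\qquad
\E[u^\X]=(1-\lambda)\frac{A(u)(u-1)}{u-A(u)}.
\end{equation}

\section{Extensions of the single-server queue}
\label{sec:ext}

The other models need no further asymptotic analysis.
Each reduces to the variable $\Z$ of a suitable single queue, plus an independent term.

\begin{lemma}
\label{lem:sum}
Let $W$ be a generating function with mean $w<1$ that satisfies~\eqref{eq:C} with root $\theta$.
Let $\Z_W$ be the variable $\Z$ of Lemma~\ref{lem:stat} for batches with generating function $W$.
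If $\D$ is independent of $\Z_W$ and has generating function $D$ with $D(\theta)<\infty$, then
$$\proba(\Z_W+\D\ge R)\underset{R\to\infty}{\sim}\frac{(1-w)D(\theta)}{W'(\theta)-1}\,\theta^{-R}.$$
\end{lemma}

\begin{proof}
With $r_n=\theta^n\proba(\Z_W\ge n)\le 1$, we have $\theta^R\proba(\Z_W+\D\ge R)=\E[\theta^\D r_{R-\D}]$.
Apply Lemma~\ref{lem:limit} and dominated convergence.
\end{proof}

\subsection{Random service}

Let $\X_0=0$ and $\X_{t+1}=(\X_t-\service_t)_++\A_{t+1}$, where the $\service_t$ are i.i.d.\ Bernoulli variables with parameter $p>\lambda$, independent of the arrivals.
Write $S(u)=1-p+pu$, and assume that
\begin{equation}
\label{eq:gamma}
A(\gamma)S(\gamma^{-1})=1\quad\text{and}\quad A'(\gamma)<\infty\qquad\text{for some }\gamma>1.
\end{equation}

A missed service acts as one more arrival. Indeed, $\Z_t=(\X_t-\service_t)_+$ satisfies
$$\Z_0=0,\qquad\Z_{t+1}=\big(\Z_t+(\A_{t+1}+1-\service_{t+1})-1\big)_+,$$
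which is the recursion obeyed by $(\X_t-1)_+$ in \S\ref{sec:single}, for batches with generating function $W(u)=uA(u)S(u^{-1})$ and mean $w=\lambda+1-p$.
Condition~\eqref{eq:gamma} is~\eqref{eq:C} for $W$, so it holds whenever $A$ satisfies~\eqref{eq:G} and $W$ is not affine.
Thus $\X_t$ converges in law to $\Z_W+\A$, and Lemma~\ref{lem:sum} gives the constant $(p-\lambda)A(\gamma)/(W'(\gamma)-1)$.
By Eq.~\eqref{eq:gamma},
$$W'(\gamma)-1=\gamma\big(A'(\gamma)S(\gamma^{-1})-A(\gamma)p\gamma^{-2}\big)
\quad\text{and}\quad
\frac{pA(\gamma)}{\gamma}=\frac{A(\gamma)-1}{\gamma-1}.$$
Substituting yields the form given in~\cite{BCPM18}.

\begin{theorem}
If $\lambda<p$ and~\eqref{eq:gamma} holds, the stationary backlog satisfies
$$\proba(\X\ge R)\underset{R\to\infty}{\sim}
\frac{(1-\frac\lambda p)(A(\gamma)-1)}{(\gamma-1)\big(A'(\gamma)S(\gamma^{-1})-A(\gamma)p\gamma^{-2}\big)}\,\gamma^{-R}.$$
\end{theorem}

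\subsection{Several flows with priorities}
\label{subsec:prio}

Now add a low-priority flow of i.i.d.\ batches $(\B_t)$, independent of $(\A_t)$.
As in~\cite{BCPM18}, the generating functions $A$ and $B$ satisfy~\eqref{eq:G}, and their means satisfy $\lambda_A+\lambda_B<1$.
The high-priority backlog $\X_t$ follows Eq.~\eqref{eq:dyn}, and the low-priority backlog follows
$$\Y_0=0,\qquad \Y_{t+1}=\V_t+\B_{t+1},\qquad\text{where }\V_t=(\Y_t-1_{\{\X_t=0\}})_+.$$

The total $\X_t+\Y_t$ is a single queue with batch generating function $AB$.
This product satisfies~\eqref{eq:G} and is not affine, since neither factor is constant, so Lemma~\ref{lem:stat} applies to it.
The pair $(\X_t,\Y_t)$ starts from the smallest state and its update is non-decreasing in both coordinates, so its law increases stochastically with $t$.
Being tight, it converges to the law of a stationary pair $(\X,\Y)$, with $\proba(\X=\Y=0)=1-\lambda_A-\lambda_B$.
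Let $\V=(\Y-1_{\{\X=0\}})_+$.

The formulas of~\cite{BCPM18} involve the generating function $T_A$ of the size $\T\geq1$ of a Galton--Watson tree with offspring law $A$.
We use two textbook facts~\cite[\S XII.5]{Fe68}: $T_A(z)=zA(T_A(z))$ and $\E[\T]=1/(1-\lambda_A)$.
Thus $W=T_A\circ B$ is a generating function with mean $w=\lambda_B/(1-\lambda_A)<1$.

The law of $\Y$ comes from the standard stationary form of the kernel substitution (see~\cite{WSB03}), which we need only at real points.
Fix $0<v<1$, and let $f=\E[v^\Y1_{\{\X=0\}}]$ and $g=\E[v^\V1_{\{\X=0\}}]$.
The definition of $\V$ and stationarity give, for $0<u\le1$,
\begin{align*}
vg&=f+(1-\lambda_A-\lambda_B)(v-1),\\
\E[u^\X v^\Y]&=A(u)B(v)\big(u^{-1}(\E[u^\X v^\Y]-f)+g\big).
\end{align*}
At $u=W(v)$ we have $A(u)B(v)=u$, so the second line reads $f=W(v)g$.
The first line then gives $(v-W(v))g=(1-\lambda_A-\lambda_B)(v-1)$.
Finally, $\E[v^\Y]=B(v)\E[v^\V]$ and $\E[v^\V]-\E[v^\Y]=g-f$, so
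\begin{equation}
\label{eq:V}
\E[v^\V]=\frac{1-W(v)}{1-B(v)}\,g=\frac{(1-w)(v-1)}{v-W(v)}\,D(v),
\quad\text{where } D(v)=(1-\lambda_A)\frac{1-W(v)}{1-B(v)}.
\end{equation}
Multiplying by $B(v)$ proves the next statement.

\begin{theorem}
\label{th:prio}
If $A$ and $B$ satisfy~\eqref{eq:G} and $\lambda_A+\lambda_B<1$, then for $0<v<1$,
$$\E[v^\Y]=(1-\lambda_A-\lambda_B)\frac{B(v)(1-v)\big(T_A(B(v))-1\big)}{(1-B(v))\big(v-T_A(B(v))\big)}.$$
\end{theorem}

For the tail, assume~\eqref{eq:C} for $W$, that is,
\begin{equation}
\label{eq:delta}
T_A(B(\delta))=\delta\quad\text{and}\quad(T_A\circ B)'(\delta)<\infty\qquad\text{for some }\delta>1.
\end{equation}
This says only that the quantities in the next two theorems exist and are finite.
We have $D(v)=\sum_{k\ge0}\proba(\T>k)B(v)^k/\E[\T]$, so $D$ is the generating function of a random variable $\D$.
Since $1<B(\delta)\le W(\delta)=\delta$, summing this series gives $D(\delta)=(1-\lambda_A)(\delta-1)/(B(\delta)-1)<\infty$.
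By Eqs.~\eqref{eq:PK} and~\eqref{eq:V}, $\V$ and $\Y$ have the laws of the independent sums $\Z_W+\D$ and $\Z_W+\D+\B_1$.
Lemma~\ref{lem:sum} applied to the first sum gives
\begin{equation}
\label{eq:kappa}
\proba(\V\ge R)\underset{R\to\infty}{\sim}\kappa\,\delta^{-R},
\qquad\text{where }
\kappa=\frac{(1-\lambda_A-\lambda_B)(\delta-1)}{(1-B(\delta))\big(1-(T_A\circ B)'(\delta)\big)}.
\end{equation}
For the second sum, it gives an extra factor $B(\delta)$.

\begin{theorem}
\label{th:priotail}
Under the assumptions of Theorem~\ref{th:prio} and~\eqref{eq:delta}, the stationary low-priority backlog satisfies
$$\proba(\Y\ge R)\underset{R\to\infty}{\sim}\kappa\,B(\delta)\,\delta^{-R}.$$
\end{theorem}

\subsection{Several queues}

With the same arrivals, let the output of the queue $\X_t$ join the flow $(\B_t)$ at a second server. The backlog there is
$$\Y'_0=0,\qquad\Y'_{t+1}=(\Y'_t-1)_++\B_{t+1}+1_{\{\X_t>0\}}.$$
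We compare it directly with the model of \S\ref{subsec:prio}.
Put $\V'_t=(\Y'_{t+1}-1)_+$. For $t\ge1$,
$$\V_t=(\V_{t-1}+\B_t-1_{\{\X_t=0\}})_+,\qquad
\V'_t=(\V'_{t-1}+\B_{t+1}-1_{\{\X_t=0\}})_+.$$
So $(\X_t,\V_t)$ and $(\X_t,\V'_t)$ are Markov chains with the same non-decreasing update.
Since $\V'_0=(\B_1-1)_+$, we have $(\X_0,\V_0)\le(\X_0,\V'_0)\le(\X_1,\V_1)$ in each coordinate.
Running $t$ steps from these three states gives
$$\proba(\V_t\ge n)\le\proba(\V'_t\ge n)\le\proba(\V_{t+1}\ge n),$$
so $\V'_t$ converges in law to $\V$.
The update of $(\X_t,\Y'_t)$ is also non-decreasing, so the tight sequence $\Y'_t$ converges in law to some $\Y'$.
Then $\proba(\Y'\ge R)=\proba(\V\ge R-1)$ for $R\ge2$, and Eq.~\eqref{eq:kappa} applies.

\begin{theorem}
\label{th:tandem}
Under the assumptions of Theorem~\ref{th:prio} and~\eqref{eq:delta}, the stationary backlog of the second queue satisfies
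$$\proba(\Y'\ge R)\underset{R\to\infty}{\sim}\kappa\,\delta^{1-R}.$$
\end{theorem}

\section{Numerical examples}
\label{sec:examples}

\paragraph{An oscillating tail}
Let $A(u)=(6+u^3)/7$, so that $\lambda=3/7$, $\beta=2$ and $A'(\beta)=12/7$.
Lemma~\ref{lem:limit} gives $r_n\to4/5$.
As a check, Eq.~\eqref{eq:PK} reads $\E[u^\Z]=4/((2-u)(3+u))$, and partial fractions give
$$r_n=\frac45+\frac15\Big(-\frac23\Big)^n,\qquad n\ge0.$$
In particular, the convergence in Lemma~\ref{lem:limit} need not be monotone.

\paragraph{A missing root}
It is stated in~\cite[\S4.2]{BCPM18} that convexity always provides a solution $\delta>1$ of $T_A(B(\delta))=\delta$.
This fails for $A(u)=(4+u^2)/5$ and $B(v)=(4+v)/5$, which satisfy~\eqref{eq:G} and have total load $3/5$.
The series $T_A(z)=(5-\sqrt{25-16z^2})/(2z)$ converges only for $z\le5/4$, where it is at most $2$.
A solution would therefore satisfy $1<\delta\le2$ and $\delta=A(\delta)B(\delta)$.
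But the convex function $A(v)B(v)-v$ equals $0$ at $v=1$ and $-2/25$ at $v=2$, so it is negative on $(1,2]$.
Hence~\eqref{eq:delta} cannot be omitted from Theorems~\ref{th:priotail} and~\ref{th:tandem}.
Low-priority tails are indeed known not to be purely exponential in general~\cite{AW97,WSB03}.

\section{Conclusion}

Under Cram\'er's condition, the tail asymptotics of the $GI/D/1$ queue follow from one telescoping identity, applied to the rescaled tail and to its square.
The estimates for random service, priorities and the tandem network reduce to this case whenever the corresponding root exists with a finite derivative.
The analytic approach of~\cite{BCPM18} remains useful for information that we have not sought, such as the law of the backlog at finite times or further terms of the expansion.

\begin{thebibliography}{99}

\bibitem{AW97}
J.~Abate and W.~Whitt.
Asymptotics for M/G/1 low-priority waiting-time tail probabilities.
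\emph{Queueing Systems}, 25:173--233, 1997.

\bibitem{BCPM18}
A.~Bouillard, C.~Comte, \'E.~de Panafieu, and F.~Mathieu.
Of kernels and queues: when network calculus meets analytic combinatorics.
\emph{NetCal}, 2018. arXiv:1810.04875.

\bibitem{BK93}
H.~Bruneel and B.~G. Kim.
\emph{Discrete-Time Models for Communication Systems Including ATM}.
Kluwer, 1993.

\bibitem{EFP49}
P.~Erd\H{o}s, W.~Feller, and H.~Pollard.
A property of power series with positive coefficients.
\emph{Bull. Amer. Math. Soc.}, 55:201--204, 1949.

\bibitem{Fe68}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, vol.~I.
Wiley, 3rd edition, 1968.

\bibitem{Fe71}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, vol.~II.
Wiley, 2nd edition, 1971.

\bibitem{Ki70}
J.~F.~C. Kingman.
Inequalities in the theory of queues.
\emph{J. Royal Stat. Soc. Series B}, 32:102--110, 1970.

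\bibitem{Ko24}
T.~Koga.
A proof of basic limit theorem of renewal theory.
arXiv:2402.17953, 2024.

\bibitem{Li52}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proc. Cambridge Philos. Soc.}, 48:277--289, 1952.

\bibitem{MMP04}
P.~Michel, S.~Mischler, and B.~Perthame.
General entropy equations for structured population models and scattering.
\emph{C. R. Math.}, 338(9):697--702, 2004.

\bibitem{Ra04}
A.~Raugi.
A general Choquet--Deny theorem for nilpotent groups.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 40(6):677--683, 2004.

\bibitem{Sh25}
R.~Shenoy.
The discrete renewal theorem with bounded interevent times.
arXiv:2510.14020, 2025.

\bibitem{VM96}
P.~Van Mieghem.
The asymptotic behavior of queueing systems: large deviations theory and dominant pole approximation.
\emph{Queueing Systems}, 23:27--55, 1996.

\bibitem{WSB03}
J.~Walraevens, B.~Steyaert, and H.~Bruneel.
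Performance analysis of a single-server ATM queue with a priority scheduling.
\emph{Comput. Oper. Res.}, 30(12):1807--1829, 2003.

\end{thebibliography}

\end{document}
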